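# Short Proofs of the Convergence and Rate Theorems for Feedback-Based Jacobian Estimates in Adaptive SPSA

Claude

*Autonomous unpublished manuscript*

***Abstract*—Spall (2009) added feedback and weighting to the Jacobian (Hessian) estimate in adaptive simultaneous perturbation stochastic approximation. His central rate theorem concerns a quadratic loss or an affine root-finding function measured without noise. It states that, with weights $w/k^\delta$ ($0<w\le1$, $1/2<\delta<1$) and a sufficiently small invertibility correction, the mean-squared error is $O(\exp[-2wn^{1-\delta}/(1-\delta)])$. The original proof combines a Lyapunov convergence theorem, an expansion of the error, and a two-case argument by contradiction. This paper proves the theorem, under weaker conditions, by iterating one scalar inequality. The same calculation shows that the rate is exact unless the error vanishes identically. A short proof is also given for the case of noisy measurements. There, under mean-zero noise, second-moment conditions, and continuity of the Jacobian near the root, the weighted estimate converges almost surely on the event that the parameter estimate converges to the root.**

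***Index Terms*—Feedback, Hessian estimation, Jacobian matrix, rate of convergence, simultaneous perturbation stochastic approximation (SPSA).**

## I. Introduction

Newton-type stochastic approximation (SA) needs an estimate of a Jacobian or Hessian matrix that is cheap to update. The adaptive SPSA algorithm of Spall [8] builds one from three or four measurements per iteration. Spall [9] improved this estimate by reweighting its inputs and by feeding the previous estimate back to cancel the error caused by the random perturbations. The present paper gives short proofs of the resulting theory.

The problem is to locate a root $\theta^*$ of a function $g:\mathbb R^p\to\mathbb R^p$ with Jacobian $H(\theta)$. When $g$ is the gradient of a loss function $L$, $H$ is the Hessian. Let $H^*=H(\theta^*)$. Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices, so $E\|\Lambda\|^2=\operatorname{trace}[E(\Lambda^T\Lambda)]$. The spectral norm used in [9] is equivalent, and the choice affects only constants.

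The main result treated here is the rate theorem for noise-free measurements of a quadratic $L$ or an affine $g$ [9, Theorems 3 and 4]. Its proof in [9] has three parts. Mean-square convergence is first drawn from the theory of Nevel'son and Has'minskii [4]. The error is then expanded over all past iterations, using Kronecker products. Finally, every slower rate is excluded by contradiction along subsequences, with separate slow and fast cases. None of these steps is needed. After the mean-squared error is divided by the claimed rate and shifted by a constant, it grows by a factor of only $1+O(w_k^2)$ at step $k$, and these factors have a finite product. This is the proof of Theorem 2 below.

Theorem 1 below covers the almost sure (a.s.) convergence of the Jacobian estimate with noisy measurements [9, Theorems 1 and 2]. An exact integral formula replaces the Taylor expansions of [9], and one maximal inequality handles all gain exponents and both types of measurement. Convergence of the parameter estimate is a separate question, which [9] settles by quoting [8]. We do not reprove it, and Theorem 1 is stated on the event that it holds. Theorem 2 does not involve it.

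Several papers build on [9]. Reddy *et al.* [6] carry feedback and weighting over to random-directions SA. Prashanth *et al.* [5, Theorem 8] obtain a parallel rate for a different estimate, with deterministic perturbations and no feedback. Zhu *et al.* [12] reduce the cost per iteration. We know of no proof of the rate theorem for the algorithm of [9] other than the original one.

The tools used here are classical. One-step second-moment inequalities are standard in SA (e.g., Robbins and Siegmund [7]; Bach and Moulines [1]). The closest arguments for matrix estimates are the one-step Frobenius-norm bounds of Leventhal and Lewis [3], Stich *et al.* [10, Lemma 8], and Gower and Richtárik [2], which concern projection-type updates. The dyadic blocking in Section IV comes from Kolmogorov's strong law of large numbers. Averaging the Hessian over a rectangle, as in Section III, also appears in Zhang and Spall [11]. The algorithm, the weights, and the error recursion (5.2) are from [9].

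Sections II and III describe the algorithm and its error. Sections IV and V treat noisy and noise-free measurements and can be read independently. The Appendix checks that the conditions of [9] imply those used here.

## II. The Algorithm and the Per-Iteration Jacobian (Hessian) Estimate

For $k=0,1,2,\ldots$, the algorithm of [9] is

$$\hat\theta_{k+1}=\hat\theta_k-a_k\overline{\overline H}_k^{\,-1}G_k(\hat\theta_k),\qquad \overline{\overline H}_k=f_k(\overline H_k),\tag{2.1a}$$

$$\overline H_k=(1-w_k)\overline H_{k-1}+w_k\big[\hat H_k-\Psi_k(\overline{\overline H}_{k-1})\big].\tag{2.1b}$$

Here $a_k$ is a gain, $G_k$ estimates $g$, the map $f_k$ returns an invertible matrix, and $0\le w_k\le1$. The matrices $\overline H_{-1}$ and $\overline{\overline H}_{-1}$ are prior guesses, either fixed or square integrable. The feedback map $\Psi_k$ is given in Section III.

The estimate $\hat H_k$ uses gains $c_k,\tilde c_k>0$ and random vectors $\Delta_k,\tilde\Delta_k\in\mathbb R^p$. Write $\Delta^{-1}$ for the column vector of reciprocals of the components of $\Delta$, and $\Delta^{-T}$ for its transpose. Let $\theta_k^\pm=\hat\theta_k\pm c_k\Delta_k$ and $\operatorname{sym}(A)=(A+A^T)/2$.

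In the *2SPSA setting*, one has measurements $y$ of $L$, and

$$\hat H_k=\frac{y(\theta_k^++\tilde c_k\tilde\Delta_k)-y(\theta_k^+)-y(\theta_k^-+\tilde c_k\tilde\Delta_k)+y(\theta_k^-)}{2c_k\tilde c_k}\,\operatorname{sym}\big(\tilde\Delta_k^{-1}\Delta_k^{-T}\big).\tag{2.2}$$

In the *root-finding setting*, one has measurements $Y_k$ of $g$, and

$$\hat H_k=\frac{Y_k(\theta_k^+)-Y_k(\theta_k^-)}{2c_k}\,\Delta_k^{-T}.\tag{2.3}$$

In this setting $\tilde\Delta_k$ is absent and we put $\tilde c_k=0$. If $g$ is a gradient, (2.3) may be replaced by its symmetric part. The *Hessian case* means either (2.2) or the symmetrized (2.3). In that case the prior guesses and the values of $f_k$ are symmetric, and hence so is every $\overline H_k$.

Let $\Im_k$ be the $\sigma$-field of the history before iteration $k$, and let $E_k=E(\,\cdot\mid\Im_k)$. Thus $\hat\theta_k$, $\overline H_{k-1}$, and $\overline{\overline H}_{k-1}$ are $\Im_k$-measurable. The perturbations are fresh Monte Carlo draws that satisfy the usual SPSA condition:

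**P:** The components of $\Delta_k$ and $\tilde\Delta_k$ are independent of one another and of $\Im_k$. For some constant $\rho$, each component $X$ is symmetric about $0$ and satisfies $|X|\le\rho$ and $E(X^{-2})\le\rho$.

## III. Error in the Jacobian Estimate and the Feedback Term

### A. Feedback Term

Let $D_k=\Delta_k\Delta_k^{-T}-I$. Define $\tilde D_k$ in the same way from $\tilde\Delta_k$, with $\tilde D_k=0$ in the root-finding setting. The feedback map of [9] is the linear map

$$\Psi_k(A)=\begin{cases}\operatorname{sym}\big(\tilde D_k^TAD_k+\tilde D_k^TA+AD_k\big)&\text{for (2.2)},\\ AD_k&\text{for (2.3)},\\ \tfrac12\big(AD_k+D_k^TA\big)&\text{for the symmetrized (2.3)}.\end{cases}$$

The matrix $D_k$ has zero diagonal. By P, each off-diagonal entry $\Delta_{ki}/\Delta_{kj}$ has mean zero and second moment at most $\rho^3$. Hence $E(D_k)=0$ and $E\|D_k\|^2\le d\equiv p^2\rho^3$, and the same holds for $\tilde D_k$. Put $\kappa_k=\|D_k\|+\|\tilde D_k\|+\|D_k\|\|\tilde D_k\|$ and $K=3(2d+d^2)$. Then

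$$\|\Psi_k(A)\|\le\kappa_k\|A\|\ \text{ for all }A,\qquad E_k(\kappa_k^2)\le K.\tag{3.1}$$

Since $D_k$, $\tilde D_k$, and $\Im_k$ are independent, every square-integrable $\Im_k$-measurable matrix $A$ satisfies

$$E_k\Psi_k(A)=0,\qquad E\|\Psi_k(A)\|^2\le K\,E\|A\|^2.\tag{3.2}$$

### B. Exact Form of the Error

Suppose $H$ is continuous on a ball containing the points measured at iteration $k$. Define the average

$$J_k=\frac12\int_{-1}^{1}\!\int_0^1H\big(\hat\theta_k+sc_k\Delta_k+t\tilde c_k\tilde\Delta_k\big)\,dt\,ds.$$

By the fundamental theorem of calculus, the noise-free numerator is $2c_k\tilde c_k\,\tilde\Delta_k^TJ_k\Delta_k$ in (2.2) and $2c_kJ_k\Delta_k$ in (2.3). So in both settings the noise-free estimate is $(I+\tilde D_k)^TJ_k(I+D_k)$, symmetrized in the Hessian case, where $J_k$ is itself symmetric. Multiplying out gives

$$\hat H_k=J_k+\Psi_k(J_k)+N_k,\tag{3.3}$$

where $N_k$ is the formula for $\hat H_k$ with each measurement replaced by its noise.

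## IV. Convergence With Noisy Measurements

The weights of [9, Sect. IV] are

$$w_k=\frac{q_k}{Q_k},\qquad Q_k=\sum_{i=0}^kq_i,\tag{4.1}$$

with $q_k=c_k^2\tilde c_k^2$ in the 2SPSA setting and $q_k=c_k^2$ in the root-finding setting.

*Theorem 1 (Both Settings):* Let P hold and let the weights be given by (4.1), with $c_k\to0$, $\tilde c_k\to0$, and $Q_k\to\infty$. Suppose that $H$ is continuous in a neighborhood of $\theta^*$, that $N_k$ is integrable with $E_kN_k=0$, and that $q_kE\|\hat H_k\|^2$ and $E\|\overline{\overline H}_k\|^2$ are bounded in $k$. Then $\overline H_k\to H^*$ a.s. on the event $\{\hat\theta_k\to\theta^*\}$.

*Proof:* Let $b_k=E_k\hat H_k$ and $\xi_k=\hat H_k-b_k-\Psi_k(\overline{\overline H}_{k-1})$. Multiplying (2.1b) by $Q_k$ and summing over $k$ gives

$$\overline H_n=\frac1{Q_n}\sum_{k=0}^nq_kb_k+\frac{S_n}{Q_n},\qquad S_n=\sum_{k=0}^nq_k\xi_k.\tag{4.2}$$

By (3.2), the moment conditions, and the boundedness of $q_k$, we have $E_k\xi_k=0$ and $E\|\xi_k\|^2\le C/q_k$ for some constant $C$. Thus $S_n$ is a martingale with $E\|S_n\|^2\le CQ_n$. Kolmogorov's inequality for martingales states that $P(\max_{n\le N}\|S_n\|>x)\le E\|S_N\|^2/x^2$. For each $\epsilon>0$ it gives

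$$P\Big(\max_{n:\,Q_n\le2^{j+1}}\|S_n\|>\epsilon2^j\Big)\le\frac{2C}{\epsilon^22^j}.$$

These bounds are summable in $j$. By the Borel–Cantelli lemma, a.s. for all large $j$, we have $\|S_n\|\le\epsilon Q_n$ whenever $2^j<Q_n\le2^{j+1}$. Hence $S_n/Q_n\to0$ a.s.

Next, fix a closed ball $B$ about $\theta^*$ on which $H$ is continuous. The points measured at iteration $k$ lie in the closed ball $B_k$ with center $\hat\theta_k$ and radius $\sqrt p\,\rho(c_k+\tilde c_k)$. On the $\Im_k$-measurable event $\{B_k\subseteq B\}$, (3.1)–(3.3) give

$$\|b_k-H^*\|=\big\|E_k[J_k-H^*+\Psi_k(J_k-H^*)]\big\|\le(1+\sqrt K)\sup_{\theta\in B_k}\|H(\theta)-H^*\|.$$

If $\hat\theta_k\to\theta^*$, then $B_k$ shrinks to $\theta^*$, so $b_k\to H^*$. Since $Q_n\to\infty$, the weighted average of the $b_k$ in (4.2) has the same limit. *Q.E.D.*

## V. Rate of Convergence in the Noise-Free Setting

In this section $g$ is affine, so $H(\theta)$ is a constant matrix $H^*$. Let

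$$\Lambda_k=\overline H_k-H^*,\qquad m_k=E\|\Lambda_k\|^2,\qquad\phi_k=e^{-2wk^{1-\delta}/(1-\delta)}.$$

*Theorem 2 (Both Settings):* Suppose that $L$ is quadratic (2SPSA) or $g$ is affine (root-finding), that the measurements are noise-free, and that P holds. Let $0\le w_0\le1$ and $w_k=w/k^\delta$ for $k\ge1$, where $0<w\le1$ and $1/2<\delta<1$. Suppose further that

(a) $\|f_k(A)-A\|^2/(1+\|A\|^2)$ is bounded over all $k$ and all $A$ (all symmetric $A$ in the Hessian case);

(b) $E\|\overline{\overline H}_k-\overline H_k\|^2=O(\phi_k)$.

Then $\operatorname{trace}[E(\Lambda_n^T\Lambda_n)]=O(\phi_n)$.

*Proof:* Let $t_k=w_1+\cdots+w_k$, with $t_0=0$. Comparing this sum with $\int wx^{-\delta}dx$ gives

$$\phi_k\le e^{-2t_k}\le e^{2w/(1-\delta)}\phi_k.\tag{5.1}$$

In (3.3) we have $J_k=H^*$ and $N_k=0$. By the linearity of $\Psi_k$, (2.1b) becomes

$$\Lambda_k=(1-w_k)\Lambda_{k-1}-w_k\Psi_k\big(\overline{\overline H}_{k-1}-H^*\big).\tag{5.2}$$

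By (3.2), (a), and induction, every $\overline H_k$ and $\overline{\overline H}_k$ is square integrable. So (b) and (5.1) provide a constant $R$ such that, for all $k\ge0$,

$$E\|\overline{\overline H}_k-H^*\|^2\le2\big(m_k+Re^{-2t_k}\big).\tag{5.3}$$

The last term in (5.2) has conditional mean zero, so it is orthogonal to the first. Using (3.2), (5.3), and $0\le1-w_k\le e^{-w_k}$, we obtain for $k\ge1$

$$\begin{aligned}m_k&=(1-w_k)^2m_{k-1}+w_k^2\,E\big\|\Psi_k(\overline{\overline H}_{k-1}-H^*)\big\|^2\\&\le e^{-2w_k}m_{k-1}+2Kw_k^2\big(m_{k-1}+Re^{-2t_{k-1}}\big).\end{aligned}\tag{5.4}$$

Put $u_k=e^{2t_k}m_k+R$. Multiplying (5.4) by $e^{2t_k}$, adding $R$, and using $2e^{2w_k}\le2e^2<15$ gives

$$u_k\le(1+15Kw_k^2)\,u_{k-1}.$$

Therefore $u_n\le u_0\exp\big(15K\sum_{k\ge1}w_k^2\big)$ for all $n$, and this bound is finite because $\delta>1/2$. Thus $m_n=O(e^{-2t_n})$, which is $O(\phi_n)$ by (5.1). *Q.E.D.*

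The two corollaries below are not needed for the theorem. The first shows that the rate cannot be improved.

*Corollary 1:* Under the conditions of Theorem 2, $m_n/\phi_n$ converges to a finite limit. The limit is positive unless $m_k=0$ for all $k\ge1$.

*Proof:* Let $\pi_n=\prod_{k=2}^n(1-w_k)^2$, which is positive. Up to an additive constant,

$$\log\frac{\pi_n}{\phi_n}=2\sum_{k=2}^n\Big[\log(1-w_k)+\int_{k-1}^kwx^{-\delta}dx\Big].$$

The summands are $O(k^{-2\delta})$, so $\pi_n/\phi_n$ has a finite positive limit. The sequence $m_n/\pi_n$, $n\ge1$, is then bounded by Theorem 2, and it is nondecreasing by the equality in (5.4). *Q.E.D.*

Condition (b) refers to the random iterates and may be awkward to check. It can be dropped for the square-root map recommended in [9].

*Corollary 2:* In the Hessian case, suppose that $H^*$ is positive semidefinite and $f_k(A)=(A^2+\epsilon_kI)^{1/2}$ with $0<\epsilon_k=O(\phi_k)$. Then Theorem 2 and Corollary 1 hold without assuming (a) or (b).

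*Proof:* For symmetric $A$, let $|A|=(A^2)^{1/2}$. Diagonalizing $A$ shows that $\|f_k(A)-|A|\|^2\le p\epsilon_k$ and that $|A|$ has the same norm as $A$. This gives (a). Since $|A|-A$ and $H^*$ are positive semidefinite,

$$\|A-H^*\|^2-\big\||A|-H^*\big\|^2=2\operatorname{trace}\big[(|A|-A)H^*\big]\ge0.$$

Hence $E\|\overline{\overline H}_k-H^*\|^2\le2(m_k+p\epsilon_k)$. This yields (5.3), which was the only use of (b). *Q.E.D.*

The choice $\epsilon_k=10^{-4}e^{-k}$ in the numerical study of [9] meets this condition. The corollaries are consistent with the close agreement between bound and experiment reported for a quadratic loss in [9, footnote 2].

## VI. Conclusions

For a quadratic loss or an affine $g$ measured without noise, feedback leaves a mean-zero error that is proportional to the error of the previous estimate. Its relative contribution to the mean square is $O(w_k^2)$ per step, so it changes the constant in the rate but not the exponent. This observation proves the rate theorem of [9] without identically distributed perturbations, positive definiteness of $H^*$, or moment bounds on the measurements. It also allows $O(\phi_k)$ in place of $o(\phi_k)$ in condition (b). No rate is claimed here for nonquadratic losses or noisy measurements. In the noisy case, given convergence of $\hat\theta_k$ and the noise and gain conditions of Theorem 1, continuity of $H$ near $\theta^*$ is all the smoothness that is needed.

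## Appendix

This appendix derives the four theorems of [9] from Theorems 1 and 2. Condition labels are those of [9]. Evident misprints in C.0 and C.8″ (misplaced or missing tildes) are corrected. In all four theorems, P is condition C.9 (2SPSA) or C.9′ (root-finding), with the perturbations drawn independently of the past, as in the proofs of [9].

*Theorems 3 and 4 of [9]:* Besides P, these assume the same functions and weights as Theorem 2, condition (a), and condition (b) with $o(\phi_k)$. They are therefore special cases of Theorem 2.

*Theorems 1 and 2 of [9]:* The conditions of Theorem 1 are obtained as follows.

1. By C.1‴ or C.1⁗, the perturbation gains are multiples of $(k+1)^{-\gamma}$, with $0<\gamma\le1/4$ (2SPSA) or $0<\gamma\le1/2$ (root-finding). So they tend to $0$, and $Q_k\to\infty$.
2. Condition C.8″ bounds the second moments of the four measurements divided by $\Delta_{k\ell}\tilde\Delta_{km}$. Condition C.8‴ bounds those of $g(\theta_k^\pm)/\Delta_{k\ell}$ and of the noise difference divided by $\Delta_{k\ell}$. By (2.2) or (2.3), $q_kE\|\hat H_k\|^2$ is bounded. Both conditions also bound $E\|\overline{\overline H}_k\|^2$ and make $N_k$ square integrable.
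3. The equality $E_kN_k=0$ follows from C.0 below (2SPSA) or is part of C.8‴ (root-finding).
4. Condition C.3′ makes $g$ three times continuously differentiable within a fixed distance of each $\hat\theta_k$. If $\hat\theta_k\to\theta^*$, then $H$ is continuous near $\theta^*$.

The remaining conditions in [9] serve to ensure $\hat\theta_k\to\theta^*$ a.s. through the following earlier result. Let $\bar g_k(\theta)=\overline{\overline H}_k^{\,-1}g(\theta)$.

*Convergence of $\hat\theta_k$ (Spall [8, Theorems 1a and 1b], in the form given in [9, Appendix]):* The conditions below, with suitable positive constants $\rho$ and $\nu$, imply $\hat\theta_k\to\theta^*$ a.s.

- **C.0–C.2 (2SPSA):** The difference between the noises at $\theta_k^\pm+\tilde c_k\tilde\Delta_k$ and at $\theta_k^\pm$ has mean zero given $\Im_k,\Delta_k,\tilde\Delta_k$. The gains $a_k,c_k$ are positive and tend to $0$, with $\sum a_k=\infty$ and $\sum(a_k/c_k)^2<\infty$. The measurements divided by $\Delta_{k\ell}\tilde\Delta_{km}$ have uniformly bounded absolute moments of order $2+\nu$. The $\Delta_{k\ell}$ are independent, symmetric, and uniformly bounded.
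- **C.0′–C.2′ (root-finding):** The noise at $\hat\theta_k$ has mean zero given $\Im_k,\Delta_k$. Also $a_k>0$, $\sum a_k=\infty$, $\sum a_k^2<\infty$, and $\sup_kE\|G_k(\hat\theta_k)\|^{2+\nu}<\infty$.
- **C.3:** Within a fixed distance of the iterates, $g$ has continuous and uniformly bounded second derivatives.
- **C.4:** $(\theta-\theta^*)^T\bar g_k(\theta)\ge\rho\|\theta-\theta^*\|$ for all $\theta$ and $k\ge1$.
- **C.5:** For each $i$ and $\tau>0$, given that $|\hat\theta_{ki}-\theta_i^*|\ge\tau$ for all $k$, the sequence $\bar g_{ki}(\hat\theta_k)$ is a.s. either eventually nonnegative or eventually negative.
- **C.6:** The inverses exist, $c_k^2\overline{\overline H}_k^{\,-1}\to0$ a.s., and $\sup_kE\|\overline{\overline H}_k^{\,-1}\|^{2+\nu}<\infty$.
- **C.7:** For each $\tau>0$ and nonempty index set $S$, there is a $\tau'>\tau$ such that
$$\limsup_{k\to\infty}\left|\frac{\sum_{i\notin S}(\theta_i-\theta_i^*)\bar g_{ki}(\theta)}{\sum_{i\in S}(\theta_i-\theta_i^*)\bar g_{ki}(\theta)}\right|<1\quad\text{a.s.}$$
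whenever $|\theta_i-\theta_i^*|$ is below $\tau$ for $i\notin S$ and at least $\tau'$ for $i\in S$.

With this result, used exactly as in [9], the event in Theorem 1 has probability one, and Theorems 1 and 2 of [9] follow.

Condition C.4 as printed forces $\|\bar g_k(\theta)\|\ge\rho$ for all $\theta\ne\theta^*$, which is incompatible with continuity of $g$ at its root. It therefore needs modification near $\theta^*$. Our proofs make no use of C.4, and Theorem 1 can be combined with any conditions that ensure $\hat\theta_k\to\theta^*$.
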